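# A short proof of the low-brightness minimax law for quartic Gaussian energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating the normally ordered quartic energy of a centered single-mode Gaussian state from $N$ copies under squared relative loss. The occupation is known to be at least $a$, and collective measurements and bias are allowed. Schubr proved that the minimax risk tends to $(1+2\sqrt\lambda)^{-2}$ when $a\to0$ and $Na^2\to\lambda\in[0,\infty)$. We give a short, self-contained proof that also yields finite-copy bounds. The risk is at least $(1+2a\sqrt N)^{-2}$ for all $N$ and $a$. For $a\le1$, it exceeds this value by a factor of at most $1+O(a+1/N)$. The lower bound applies the Cramér–Rao inequality at a single point, found by the intermediate value theorem. The upper bound uses a fixed affine function of one observable. No limit experiment, prior or pilot sample is needed. We also reprove the heterodyne collapse, and the factor-sixteen gap between heterodyne and collective measurement when $a\to0$ and $Na^2\to\infty$.

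**Keywords.** Gaussian quantum states; minimax estimation; relative loss; information inequality.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

A centered Gaussian mode with occupation $t=\langle b^\dagger b\rangle$ and anomalous covariance $c=\langle b^2\rangle$ has quartic energy

$$F=\langle (b^\dagger)^2b^2\rangle=2t^2+|c|^2 .$$

Schubr [6] determined how well $F$ can be estimated in relative terms, uniformly over $t\ge a$, as $a\to0$. If $Na^2\to\lambda\in(0,\infty)$, the minimax risk converges to

$$\rho(\lambda)=(1+2\sqrt\lambda)^{-2}.$$

The lower bound in [6] decomposes Fock space into harmonic sectors, averages over a common phase and approximates the resulting law by a Poisson law. It then solves a Bayes problem and exhausts the parameter space by compact sets. The upper bound combines an exact variance formula from [7] with a pilot estimate of $t$. The regimes $Na^2\to0$ and $Na^2\to\infty$ receive separate lower bounds.

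Two observations replace these steps.

First, follow the mean of any estimator as a thermal state of occupation $a$ is squeezed. If the maximum risk were below $\rho(Na^2)$, this mean would start below a certain affine function of $F$ and end above it. At the first crossing, both the bias and a lower bound on the slope of the mean are known. The Cramér–Rao inequality then forces a risk of at least $\rho(Na^2)$. This works for every $N$ and $a$, so it covers all three regimes.

Second, the estimator does not have to learn $t$. The leading variance of the unbiased observable is $2|c|^2/N$, and $|c|^2\le F-2a^2$ throughout the model. Hence the affine correction designed for $t=a$ works for every $t\ge a$. The rest of the variance is bounded by counting Wick pairings.

**Relation to earlier work.** Theorems 2.1 and 2.2 below are due to Schubr [6], whose proof is the only earlier one we know. We take three ingredients from that paper: the affine correction, the algebraic identity behind it, and the squeezed thermal family with its information bound. The last is used there for the noncritical regimes. The unbiased observable comes from [7], which we know only through [6]. Lemma 4.1 is a weak form of the variance formula quoted there, and we claim no novelty for it or for its method. All of these ingredients are proved here.

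Proving minimaxity by reading the Cramér–Rao bound as a differential inequality for the bias is the method of Hodges and Lehmann [4]; see also Brown and Low [1]. The quantum information inequality goes back to Helstrom [3], and Kura and Ueda [5] used its biased form for worst-case bounds. Arguing at a first crossing is a standard device for differential inequalities. Our contribution is to apply these ideas so that they give the exact curve $\rho$ at finite $N$, and to remove the pilot. The result is Theorem 2.3.

## 2 Experiment and main results

Let $[b,b^\dagger]=1$. Given $a>0$, the model consists of all centered single-mode Gaussian states with

$$t\ge a,\qquad |c|^2\le t(t+1).$$

An estimator $Y$ is the real outcome of a POVM on $N$ independent copies. Put

$$R_Q(N,a)=\inf_Y\ \sup_{t,c}\ \mathbb E_{t,c}\,(Y/F-1)^2 .$$

Let $R_H(N,a)$ be the same infimum over estimators computed from standard heterodyne outcomes $Z_1,\dots,Z_N$. These are independent centered complex Gaussians with $\mathbb E|Z_j|^2=1+t$ and $\mathbb EZ_j^2=c$. The estimator $Y=0$ shows that $R_Q\le R_H\le1$.

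**Theorem 2.1 (Critical risk and collapse [6]).** *Let $a\to0$. If $Na^2\to\lambda\in(0,\infty)$, then $R_Q(N,a)\to\rho(\lambda)$. If $Na^2\to0$, then $R_Q(N,a)\to1$ and $R_H(N,a)\to1$.*

**Theorem 2.2 (High-information constants [6]).** *Along any sequence with $a\to0$ and $Na^2\to\infty$,*

$$Na^2R_Q(N,a)\to\tfrac14,\qquad Na^2R_H(N,a)\to4 .$$

Everything here except the heterodyne constant follows at once from the next theorem.

**Theorem 2.3 (Finite-copy bounds).** *For every $N\ge1$ and $a>0$,*

$$R_Q(N,a)\ge\rho(Na^2). \tag{1}$$

*If also $a\le1$, then*

$$R_Q(N,a)\le\bigl[1+1200\,(a+1/N)\bigr]\,\rho(Na^2). \tag{2}$$

### 2.1 The attaining procedure

Define a number $\delta$ and an affine function $\ell$ by

$$\delta=\frac1{1+2a\sqrt N},\qquad \ell(x)=(1-\delta)x+4a^2\delta .$$

Then $\delta^2=\rho(Na^2)$ and $(1-\delta)^2=4Na^2\delta^2$. Consequently, for every $x$,

$$(\ell(x)-x)^2+(1-\delta)^2\,\frac{2(x-2a^2)}N=\delta^2\bigl[(x-4a^2)^2+8a^2(x-2a^2)\bigr]=\delta^2x^2. \tag{3}$$

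Both halves of Theorem 2.3 rest on this identity. With $x=F$, its first term will be a squared bias and its second a bound on a variance.

Let $b_1,\dots,b_N$ be the annihilation operators of the copies. For a unit vector $v\in\mathbb R^N$, set

$$b_v=\sum_jv_jb_j,\qquad H_v=(b_v^\dagger)^2b_v^2,\qquad T=\int H_v\,dv,$$

where $dv$ is the uniform probability measure on the unit sphere. The procedure measures $T$ and reports $\ell(T)$.

For comparison only, evaluating the integral shows that $T$ is the observable $T_N$ of [6, 7]. Thus $\ell(T)$ is the oracle estimator of [6, §5.1], with the known floor in place of the unknown occupation.

## 3 A crossing argument for the lower bound

### 3.1 The information inequality

We need the quantum Cramér–Rao inequality only for bounded estimators, where it has a short proof.

**Lemma 3.1.** *Let $\varrho_r=e^{irG}\varrho_0e^{-irG}$, where $G$ is self-adjoint and $\operatorname{Tr}\varrho_0G^2<\infty$. For a bounded estimator $Y$, the mean $m(r)=\mathbb E_rY$ is differentiable, and*

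$$m'(r)^2\le4\operatorname{Tr}(\varrho_0G^2)\,\operatorname{Var}_rY .$$

*Proof.* In the space of Hilbert–Schmidt operators, $\psi_r=e^{irG}\varrho_0^{1/2}$ is a differentiable curve of unit vectors with $\|\psi_r'\|^2=\operatorname{Tr}\varrho_0G^2$. Let $\Pi$ be the POVM of $Y$, and let $M=\int y\,\Pi(dy)$, a bounded operator. Then $m=\langle\psi,M\psi\rangle$. Since $\Re\langle\psi',\psi\rangle=0$,

$$m'=2\Re\langle\psi',(M-m)\psi\rangle .$$

Moreover,

$$\int(y-m)^2\,\Pi(dy)-(M-m)^2=\int(y-M)\,\Pi(dy)\,(y-M)\ge0,$$

so $\|(M-m)\psi\|^2\le\operatorname{Var}Y$. Apply Cauchy–Schwarz. □

### 3.2 A squeezed thermal path

Start each copy in the thermal state of occupation $a$ and apply $e^{irg}$, where $r\ge0$ and $g=\frac i2\bigl(b^2-(b^\dagger)^2\bigr)$. This transforms $b$ into $b\cosh r+b^\dagger\sinh r$, so

$$t+\tfrac12=(a+\tfrac12)\cosh2r,\qquad c=(a+\tfrac12)\sinh2r .$$

These states belong to the model, and $F(r)$ increases from $2a^2$ to infinity.

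In the initial thermal state, $\langle g\rangle=0$ and

$$\langle g^2\rangle=\tfrac14\bigl\langle b^2(b^\dagger)^2+(b^\dagger)^2b^2\bigr\rangle=\tfrac12\bigl[(1+a)^2+a^2\bigr]\le\tfrac12(1+2a)^2 .$$

Apply Lemma 3.1 with $G$ the sum of $g$ over the $N$ copies. Every bounded estimator satisfies

$$\operatorname{Var}_rY\ge\frac{m'(r)^2}{2N(1+2a)^2}. \tag{4}$$

Along the path, $t'=2c$, $c'=2t+1$ and $c^2=(t-a)(1+t+a)$. Hence

$$F'=2c(1+6t),\qquad F-2a^2=(t-a)(1+3t+3a).$$

Because $t\ge a$, we have $(1+t+a)(1+6t)\ge(1+2a)^2$ and $1+6t\ge1+3t+3a$. Therefore

$$(F')^2=4(t-a)(1+t+a)(1+6t)^2\ge4(1+2a)^2(F-2a^2). \tag{5}$$

### 3.3 The first crossing

*Proof of (1).* Suppose that some estimator $Y$ has maximum risk at most $\varepsilon^2$, where $0<\varepsilon<\delta$. The slope of $\ell$ is $1-\delta<1-\varepsilon$, so we can choose $r_1>0$ with

$$(1-\varepsilon)F(r_1)>\ell(F(r_1)).$$

Clip $Y$ to $[0,F(r_1)]$. This makes it bounded and does not increase its risk for $0\le r\le r_1$. On that interval its mean satisfies $|m-F|\le\varepsilon F$. In particular,

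$$m(0)\le2a^2(1+\varepsilon)<2a^2(1+\delta)=\ell(F(0)),\qquad m(r_1)>\ell(F(r_1)).$$

At the first zero of the differentiable function $m-\ell(F)$, we therefore have

$$m=\ell(F),\qquad m'\ge(1-\delta)F'\ge0 .$$

At this point, (4), (5) and (3) give

$$\varepsilon^2F^2\ge(m-F)^2+\operatorname{Var}Y\ge(\ell(F)-F)^2+(1-\delta)^2\,\frac{2(F-2a^2)}N=\delta^2F^2 .$$

This contradicts $\varepsilon<\delta$. □

## 4 Uniform attainment without a pilot

### 4.1 Counting pairings

We use Wick's theorem in its standard form [2]. If $A_1,\dots,A_{2n}$ are linear in the creation and annihilation operators, then in a centered Gaussian state

$$\langle A_1\cdots A_{2n}\rangle=\sum_{\text{pairings}}\ \prod_{\text{pairs }i<j}\langle A_iA_j\rangle .$$

There are no domain difficulties. Each $H_v$ preserves the finite-dimensional sector of total photon number $n$ and has norm at most $n^2$ there. Thus $T$ is a self-adjoint direct sum of matrices. The total photon number of a Gaussian state has finite moments of all orders, so the integrals over the sphere commute with the expectations below.

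**Lemma 4.1.** *If $0<a\le1$ and $t\ge a$, then $\langle T\rangle=F$ and*

$$\operatorname{Var}T\le\frac{2|c|^2}N+300\left(\frac1{Na}+\frac1{(Na)^2}\right)F^2 .$$

*Proof.* For real unit vectors $v,w$, write $s=v\cdot w$. The copies are independent and centered, so

$$\langle b_vb_w\rangle=sc,\quad\langle b_v^\dagger b_w^\dagger\rangle=s\bar c,\quad\langle b_v^\dagger b_w\rangle=st,\quad\langle b_vb_w^\dagger\rangle=s(t+1).$$

Taking $w=v$ gives $\langle H_v\rangle=|c|^2+2t^2$, and hence $\langle T\rangle=F$.

Now expand

$$\langle H_vH_w\rangle=\langle b_v^\dagger b_v^\dagger b_vb_v\;b_w^\dagger b_w^\dagger b_wb_w\rangle$$

into its $105$ pairings. Call a pair *mixed* if it joins one of the first four operators to one of the last four. Each mixed pair supplies a factor $s$. A factor $t+1$ arises only from a mixed pair $(b_v,b_w^\dagger)$, so it occurs at most twice. With $k=2/a$, we have

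$$t\le\sqrt F,\qquad|c|\le\sqrt F,\qquad t+1\le kt\le k\sqrt F .$$

The pairings fall into four classes.

- The $9$ with no mixed pair sum to $F^2$.
- Of the $72$ with exactly two mixed pairs, two join both $b_v$ to both $b_w^\dagger$. Their sum is $2s^2|c|^2(t+1)^2\le s^2(2|c|^2+4kF^2)$.
- The other $70$ with two mixed pairs contain $t+1$ at most once. Each has modulus at most $s^2kF^2$.
- Each of the $24$ with four mixed pairs has modulus at most $s^4k^2F^2$.

Integrate over $v$ and $w$. The spherical moments of $s^2$ and $s^4$ are $1/N$ and $3/(N(N+2))$, so

$$\langle T^2\rangle-F^2\le\frac{2|c|^2+74kF^2}N+\frac{72k^2F^2}{N^2}.$$

Substituting $k=2/a$ proves the lemma. □

### 4.2 Using the floor in place of the occupation

*Proof of (2).* Since $\ell$ is affine and $\langle T\rangle=F$,

$$\mathbb E(\ell(T)-F)^2=(\ell(F)-F)^2+(1-\delta)^2\operatorname{Var}T .$$

Insert Lemma 4.1 and use $|c|^2=F-2t^2\le F-2a^2$. By (3), the squared bias and the leading variance term total at most $\delta^2F^2$. Since $(1-\delta)^2=4Na^2\delta^2$, the remaining term is $1200(a+1/N)\delta^2F^2$. Divide by $F^2$. □

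## 5 Limiting risks and the heterodyne constant

### 5.1 The three budget regimes

*Proof of Theorem 2.1.* If $a\to0$ and $Na^2\to\lambda\in(0,\infty)$, then $N\to\infty$. By Theorem 2.3, $R_Q/\rho(Na^2)\to1$, and so $R_Q\to\rho(\lambda)$. If $Na^2\to0$, then $\rho(Na^2)\le R_Q\le R_H\le1$ and $\rho(Na^2)\to1$. □

If $a\to0$ and $Na^2\to\infty$, then again $R_Q/\rho(Na^2)\to1$, while $Na^2\rho(Na^2)\to1/4$. This is the first limit in Theorem 2.2. The rest of this section proves the second, which is a classical statement independent of Theorem 2.1.

### 5.2 The heterodyne lower bound

Let a heterodyne estimator $Y$ have finite maximum risk $\varepsilon^2$. Fix $\kappa>1$, restrict to $c=0$ and $a\le t\le\kappa a$, and clip $Y$ to $[0,2\kappa^2a^2]$.

Each outcome has density $e^{-|z|^2/(1+t)}/(\pi(1+t))$, so the Fisher information of the sample is $N/(1+t)^2\le N$. For the mean $m(t)=\mathbb E_tY$, the classical Cramér–Rao inequality gives

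$$|m'(t)|\le\sqrt{N\operatorname{Var}_tY}\le2\varepsilon\kappa^2a^2\sqrt N .$$

Also $|m(t)-2t^2|\le2\varepsilon t^2$. By the mean value theorem,

$$2a^2\bigl[\kappa^2(1-\varepsilon)-(1+\varepsilon)\bigr]\le m(\kappa a)-m(a)\le2\varepsilon\kappa^2(\kappa-1)a^3\sqrt N .$$

Solving for $\varepsilon$ and taking the infimum over $Y$ yields

$$\sqrt{R_H}\ge\frac{\kappa^2-1}{\kappa^2+1+\kappa^2(\kappa-1)a\sqrt N}.$$

When $Na^2\to\infty$, it follows that $\liminf a\sqrt{NR_H}\ge(\kappa+1)/\kappa^2$. Letting $\kappa\downarrow1$ gives $\liminf Na^2R_H\ge4$.

### 5.3 The heterodyne upper bound

The plug-in estimator suffices. Assume $a\le1$, and let $C$ denote absolute constants. In $\mathbb R\times\mathbb C=\mathbb R^3$, put

$$W_j=\bigl(\sqrt2(|Z_j|^2-1),\,Z_j^2\bigr),\qquad\theta=\mathbb EW_j=(\sqrt2\,t,\,c).$$

Then $F=|\theta|^2$. Let $\overline W$ be the sample mean and take $Y=|\overline W|^2$. With $\xi=\overline W-\theta$,

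$$Y-F=2\theta\cdot\xi+|\xi|^2 .$$

A common phase rotation of the outcomes does not change $Y$, so we may assume $c\ge0$. Then $Z_1=X_++iX_-$, where $X_\pm$ are independent centered real Gaussians with variances $(1+t\pm c)/2$. Up to an additive constant, $\theta\cdot W_1$ equals $(2t+c)X_+^2+(2t-c)X_-^2$. Hence

$$\operatorname{Var}(\theta\cdot W_1)=\tfrac12\sum_\pm(2t\pm c)^2(1+t\pm c)^2\le2F(1+t+c)^2 .$$

Write $\|\cdot\|_2$ for the root mean square. Using $F\ge2a^2$ and $t+c\le2\sqrt F$, we obtain

$$\frac{\|2\theta\cdot\xi\|_2}F\le\frac{2\sqrt2\,(1+t+c)}{\sqrt{NF}}\le\frac{2+6a}{a\sqrt N}.$$

For the quadratic term, expanding the fourth power of a sum of independent centered vectors gives

$$\mathbb E|\xi|^4\le\frac3{N^2}\,\mathbb E|W_1-\theta|^4\le\frac{C(1+t)^4}{N^2}.$$

The last step uses $c\le1+t$ and $\mathbb E|Z_1|^8\le C(1+t)^4$. Since $F\ge2t^2$ and $t\ge a$, this implies $\bigl\||\xi|^2\bigr\|_2/F\le C/(Na^2)$.

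Both bounds hold over the whole model. By the triangle inequality,

$$a\sqrt{NR_H}\le2+6a+\frac C{a\sqrt N}.$$

The right side tends to $2$ when $a\to0$ and $Na^2\to\infty$. This completes the proof of Theorem 2.2. □

## 6 Consequences and limits

The curve $\rho(Na^2)$ bounds the risk from below at every sample size. It gives the exact first-order risk whenever $a\to0$ and $N\to\infty$, with no condition relating the two rates. The same procedure $\ell(T)$ attains it in all these cases.

The proof of (1) uses only the one-parameter family of Section 3.2. Thus, for $a\le1$, telling the observer the squeezing phase and that the thermal seed has occupation exactly $a$ reduces the minimax risk by a factor of at most $1+1200(a+1/N)$.

The constant $1200$ is not optimized, and we do not determine the exact risk at fixed $N$ and $a$. The Poisson approximation in [6] describes the boundary experiment itself. That is additional information, which the present argument neither uses nor recovers.
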